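# On the Minimax Price of Bona Fide Estimators of Multivariate Conditional Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local polynomial estimator of the law of $Y\in[0,1]^q$ given $X=x\in\mathbb R^d$ is a signed measure. We ask whether it can be replaced by a probability measure without harming the plug-in estimates of $\mathbb E[f(Y)\mid X=x]$, where $f$ ranges over the $s$-Hölder functions, $0<s\le1$. The design density and the conditional law are smooth of order $\beta$ in $x$, the latter in total variation, and no smoothness in $y$ is assumed. The point $x$ is the centre ($\beta>2$) or a vertex ($\beta>1$) of a cube. For all such $d,q,s,\beta$, we find the minimax rate among probability-valued estimators up to a factor $n^{o(1)}$. There are three regimes, and in two of them the constraint costs a power of $n$. Strictly inside the third, and when the target has a density bounded below, we construct a probability measure that is asymptotically equivalent to the local polynomial estimator. For a scalar covariate at an endpoint, $\beta=2$ and Lipschitz $f$, the local linear exponent $2/5$ is retained if and only if $q\le 11$.

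*AMS subject classification:* 62G05; 62G20; 62C20

*Key words:* conditional distribution, local polynomial fitting, monotonization, negative weights, plug-in property, minimax rate.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathbb R^d\times[0,1]^q$, and let $P_x$ be the law of $Y$ given $X=x$. Local polynomial fitting estimates $P_x$ by $\hat P_n=\sum_i w_i\delta_{Y_i}$. If $P_x$ is smooth of order $\beta$ in $x$, then $\hat P_nf=\int f\,d\hat P_n$ converges at the rate $n^{-\beta/(2\beta+d)}$ for every bounded $f$. The bias reduction behind this rate uses negative weights once $\beta>1$ at a boundary point, or $\beta>2$ at an interior point. Thus $\hat P_n$ is not a distribution: one cannot simulate from it, and it can give a negative value to a positive loss. We call an estimator *bona fide* if it is always a probability measure.

Several repairs are known for a real response. Hall, Wolff and Yao (1999) reproduced the local linear bias with nonnegative weights at interior points. Hall and Müller (2003) and Das and Politis (2017) studied the boundary, where that device fails. Daouia and Park (2013) proved that the monotone envelopes of the local linear distribution function are asymptotically equivalent to it, so that monotonicity comes free of charge. Related results exist for rearrangement (Chernozhukov, Fernández-Val and Galichon 2010) and for isotonic regression (Westling, van der Laan and Carone 2020). Cattaneo *et al.* (2024) impose the constraints on local polynomial conditional densities.

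This paper determines how far the free-of-charge principle extends when the fitted law is used to compute expectations. Let $|\cdot|$ be the maximum norm, and let $\mathcal F_s$ consist of the functions on $[0,1]^q$ with $|f(y)-f(y')|\le|y-y'|^s$. For a model $\mathcal P$ and the point $x=0$, we study

$$R_n=\inf_{\tilde P\ \text{bona fide}}\ \sup_{\mathcal P}\ \sup_{f\in\mathcal F_s}\big\{\mathbb E(\tilde Pf-P_0f)^2\big\}^{1/2}.\tag{1}$$

The estimator is chosen before $f$, and the supremum over $f$ is outside the expectation. This is in the spirit of the plug-in property of Bickel and Ritov (2003). Under a metric loss such as the Wasserstein distance (Dombry, Modeste and Pic 2023; Park, Moon and Kim 2026), projection at most doubles the error, so the constraint cannot affect the rate. For (1), a projection argument needs the error of $\hat P_n$ to be small uniformly over $\mathcal F_s$. In general the uniform error has the pointwise order only if $s/q>1/2$ (see Dudley 1969), which for Lipschitz functions means $q=1$.

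Under smoothness conditions in $x$ alone, at the centre or at a vertex of a cube, we obtain the exact exponent of $R_n$ (Theorem 1). For large $q$, every bona fide estimator loses a power of $n$, even at an interior point and however it uses the responses. Yet the constraint remains free well beyond the range $s/q>1/2$. Theorem 2 gives the corresponding asymptotic equivalence when $P_0$ has a density bounded below.

The proofs borrow several classical devices. The lower bound uses priors on many small cells (Birgé and Massart 1995), Bakhvalov's (1959) bound for randomized quadrature, and moment matching (Lepski, Nemirovski and Spokoiny 1999). The upper bound uses stratified sampling (Haber 1966) and residual correction as in multigrid methods (Brandt 1977).

Section 2 states the results and explains the proof. Section 3 computes critical dimensions, and Section 4 lists the limitations. Proofs are in the Appendix.

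## 2 General results

The covariate lies in a cube $\mathbb D$ and the target is $P_0$. We treat two cases:

- the interior case, $\mathbb D=[-1/2,1/2]^d$, for which we put $\gamma=2$;
- the vertex case, $\mathbb D=[0,1]^d$, for which we put $\gamma=1$.

Write $\|\cdot\|$ for the total variation norm. Fix $\beta>\gamma$, $L\ge1$ and $s\in(0,1]$. The model $\mathcal P$ consists of the laws satisfying

*(C1) $X$ has a density $g$ with $1/L\le g\le L$ on $\mathbb D$;*

*(C2) there are polynomials $p$ and $\mathbf p$ of degree less than $\beta$, with real numbers and finite signed measures as their respective coefficients, such that $|g(x)-p(x)|\le L|x|^\beta$ and $\|P_x-\mathbf p(x)\|\le L|x|^\beta$ on $\mathbb D$.*

Put

$$\sigma=\frac sq,\qquad D=\frac d\gamma,\qquad \Delta=(d-\gamma)_+\Big(\frac1\gamma-\frac1\beta\Big),$$

$$\kappa_0=\frac{\beta}{2\beta+d},\qquad \kappa_1=\sigma+\frac1{2+D(1+2\sigma)},\qquad \kappa_2=\frac{1+\sigma(1+2\sigma)\Delta}{1+D+2\sigma\Delta}.$$

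**Theorem 1.** *For the model defined by (C1) and (C2),*

$$R_n=n^{-\min(\kappa_0,\kappa_1,\kappa_2)+o(1)}.$$

*The lower bound also holds for the mean absolute error.*

Signed estimators attain $r_n=n^{-\kappa_0}$, so the constraint costs a power of $n$ exactly when $\min(\kappa_1,\kappa_2)<\kappa_0$. Differentiation shows that $\kappa_1$ and $\kappa_2$ are nondecreasing in $\sigma$. As $q\to\infty$, the exponent tends to $\gamma/(2\gamma+d)$, which is that of a plain local average. If $d\le\gamma$, then $\kappa_2\ge1/2$ and $\kappa_2$ plays no role.

For the next result, let $\hat P_n=\sum_iw_i\delta_{Y_i}$ have bandwidth $h$ and weights that depend only on the covariates. Assume, uniformly over $\mathcal P$, that

*(C3) outside an event of probability at most $Ce^{-cnh^d}$, the weights reproduce the value at $0$ of polynomials of degree less than $\beta$, vanish for $|X_i|>Ch$, and satisfy $\sum_i|w_i|\le C$ and $\max_i|w_i|\le C/(nh^d)$. On the exceptional event, $\hat P_n=\delta_{Y_1}$.*

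These are the usual properties of local polynomial weights under (C1); see Tsybakov (2009, Section 1.6) and Audibert and Tsybakov (2007). Let $\mathcal P(c_0)$ be the part of $\mathcal P$ in which $P_0$ is at least $c_0$ times Lebesgue measure.

**Theorem 2.** *Assume (C3) and $h\asymp n^{-\alpha}$ with $1/(2\beta+d)\le\alpha<1/d$.*

*(i) If $\min(\kappa_1,\kappa_2)>\kappa_0$, there is a bona fide estimator $\hat P_n^\#$ such that, for every $c_0>0$,*

$$\sup_{\mathcal P(c_0)}\ \sup_{f\in\mathcal F_s}\ \sqrt{nh^d}\ \mathbb E\,|\hat P_n^\#f-\hat P_nf|\longrightarrow0.\tag{2}$$

*(ii) If $\kappa_1<\kappa_0$, $\alpha=1/(2\beta+d)$ and $c_0\le1/(2d+2)$, then no bona fide estimator satisfies (2).*

The exponents have the following informal explanation. A bona fide estimator must place most of its mass on responses known to be typical of $P_0$, and these come from a small window $|X_i|\le b$. It is therefore a quadrature rule with $nb^d$ nodes, whose error is at least $(nb^d)^{-1/2-\sigma}$. The bias $b^\gamma$ of the window can be removed by reweighting, but only at the scales in $y$ that the whole sample resolves. This leaves $b^\gamma n^{-\sigma}$, and balancing the two terms gives $\kappa_1$.

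The same trade-off arises on any part of the response space with $P_0$-mass $m$. To describe it, put

$$\nu=1+D-\Delta,\qquad U_m=nm^\nu,\qquad N_m=nm^{1+D}.$$

Here $U_m$ is the number of cells that can be resolved, and $N_m$ is the number of responses that this part receives from the window $|x|^\gamma\le m$. Define $t_m$ and $\Psi_n$ by

$$t_mU_m^{-\sigma}=(N_mt_m^D)^{-1/2-\sigma},\qquad \Psi_n(m)=mU_m^{-\sigma}\min(1,t_m).$$

Direct calculation shows that $t_m=1$ exactly at $m_*=n^{-1/(1+D+2\sigma\Delta)}$, and that

$$\Psi_n(1)=n^{-\kappa_1},\qquad \Psi_n(m_*)=n^{-\kappa_2}.\tag{3}$$

Theorem 1 rests on two lemmas.

**Lemma 1.** *Let $m=1$ or $m=m_*$. The worst-case mean absolute error of any bona fide estimator over $\mathcal P$ and $\mathcal F_s$ is at least $n^{-o(1)}\Psi_n(m)$. For $m=1$ this remains true over the laws in $\mathcal P$ with uniform design and conditional densities between $1/(2d+2)$ and $2$.*

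**Lemma 2.** $R_n\le n^{o(1)}\big\{r_n+\sup_{r_n\le m\le1}\Psi_n(m)\big\}$.

## 3 Main applications

### 3.1 Local linear fitting at an endpoint

Take $d=1$, $\gamma=1$ and $\beta=2$. Then $\kappa_0=2/5$ and $\kappa_1=\sigma+1/(3+2\sigma)$. Hence $\kappa_1\ge\kappa_0$ if and only if $\sigma\ge(\sqrt{161}-11)/20\approx0.0844$. This number lies strictly between $1/12$ and $1/11$, so Theorems 1 and 2 give the following.

**Corollary 1.** *In this setting, let $s=1$ and let $\hat P_n$ satisfy (C3) with $h\asymp n^{-1/5}$.*

*(i) If $q\le11$, then $R_n=n^{-2/5+o(1)}$ and some bona fide estimator satisfies (2).*

*(ii) If $q\ge12$, then $R_n=n^{-1/q-q/(3q+2)+o(1)}$, which is polynomially slower than $n^{-2/5}$. For $c_0\le1/4$, no bona fide estimator satisfies (2).*

In case (i), under any law in $\mathcal P(c_0)$, the estimates of finitely many Lipschitz expectations inherit the joint limit law of the local linear estimates, including its bias.

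The threshold also applies to a real response. If $q=1$ and $s<0.084$, no monotonization of the local linear distribution function keeps the rate $n^{-2/5}$ at an endpoint uniformly over $\mathcal P$ and $\mathcal F_s$.

### 3.2 Several covariates and higher-order fits

For $s=1$, Table 1 lists the largest response dimension at which $R_n=n^{-\kappa_0+o(1)}$.

Table 1: *Critical response dimension for Lipschitz functionals.*

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Vertex, $\beta=2$ (local linear) | 11 | 9 | 5 |
| Interior, $\beta=4$ (local cubic) | 18 | 11 | 9 |

The entry 5 is determined by $\kappa_2$. At $q=6$ one has $\kappa_2=11/39<\kappa_0=2/7<\kappa_1=1/3$. The other entries are determined by $\kappa_1$. Thus all three regimes occur.

## 4 Concluding Remarks

Whether a signed estimator can be made bona fide free of charge depends on how the fitted law is used. For Hölder functionals under (C1) and (C2), the answer is governed by the ratio $s/q$, and Theorem 1 gives the exponent on both sides of the threshold.

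The factor $n^{o(1)}$ is not determined. The lower bounds are minimax statements, with least favourable laws that vary with $n$ and are rough in $y$. Smoothness in $y$ could change the exponents. We have not treated boundary points other than vertices. Finally, our estimator uses $\beta$, $s$ and $L$ and splits the sample many times. It establishes what is attainable, and we make no claim about its performance in small samples.

## Appendix: proofs

The constants $c,C>0$ do not depend on $n$, on the law or on $f$, and $n$ is large. Estimators may be randomized, since averaging over the randomization preserves the constraint and does not increase the risk.

**Proof of Lemma 1.** Fix a small $\epsilon>0$ and put $t=t_m$ and $t'=tn^{-\epsilon}$. For both values of $m$ we have $t\le1$, $N_m\le n$ and $1\le N_mt^D\le N_m\le U_m$.

*The models.* Tile $[0,1/2]^q$ by $M\asymp n^{2\epsilon}N_mt^D$ equal cubes, called blocks. In each block, divide the concentric cube of half the side into an even number of equal small cubes, so that there are $V\asymp n^{3\epsilon}U_m$ small cubes in all. Group them into pairs $v=(v^+,v^-)$ within blocks. Put

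$$\psi(x)=\sum_{j=1}^d|x_j|^\gamma,\qquad \omega(x)=\frac{(m-|x|^\beta)_+}{m+\psi(x)}.$$

Let $X$ be uniform. On $[0,1/2]^q$ give $P_x$ the density $(m+\psi(x))/(d+1)$, multiplied on $v^\pm$ by $1\pm\theta_v\omega(x)$, where $\theta_v\in[0,1]$. Spread the remaining mass uniformly over the rest of $[0,1]^q$. Since $\psi$ is a polynomial of degree $\gamma<\beta$ on $\mathbb D$, these laws belong to $\mathcal P$.

The joint law of $X_i$ and of the pair containing $Y_i$ does not depend on $\theta$. Moreover $\mathbb P(X\in dx,\,Y\in v)\le CV^{-1}(m+\psi(x))\,dx$. The likelihood is proportional to $\prod_v\ell_v(\theta_v)$, where

$$\ell_v(\theta)=\prod_{i:\,Y_i\in v^\pm}\{1\pm\theta\,\omega(X_i)\}.$$

Let the $\theta_v$ be independent and uniform on $\{0,1\}$. Call $v$ *resolved* if $\ell_v(1)<t'$. An unresolved pair has posterior probability at least $t'/2$ that $\theta_v=1$.

*Few pairs are resolved.* Resolution is less likely under $\theta_v=1$ than under $\theta_v=0$, so assume the latter. Write $\ell_v(1)=\ell'\ell''$, where $\ell'$ collects the factors with $\psi(X_i)\le m$. Each of them is at least $\psi(X_i)/(2m)$. For $p=D(1-\epsilon)$,

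$$z:=n\,\mathbb E\big[(2m/\psi(X))^p;\ \psi(X)\le m,\ Y\in v\big]\le CN_m/V\to0.$$

The event $\ell'<t$ requires at least one such factor. Markov's inequality therefore gives

$$\mathbb P(\ell'<t)\le t^p(e^z-1)\le Cn^\epsilon t^DN_m/V.$$

In $\ell''$ the signs are symmetric and $\omega\le1/2$. For each fixed $k$,

$$\mathbb E(\ell'')^{-k}\le\exp\Big\{C_k\frac nV\int_{\psi>m,\ |x|^\beta<m}\frac{m^2}{\psi(x)}\,dx\Big\}\le\exp\Big\{C_k\frac{U_m\log n}V\Big\}\le2.$$

Hence $\mathbb P(\ell''<n^{-\epsilon})$ is smaller than any power of $n$. The expected number of resolved pairs is thus $O(n^\epsilon N_mt^D)=o(M)$.

*Three test functions.* Let $\tilde P$ be bona fide with worst-case mean absolute error $r$. Put $\phi_v(y)=\operatorname{dist}(y,\mathbb R^q\setminus v^-)^s$, and define $\Phi_\Gamma$ in the same way for each block $\Gamma$. Any combination of the $\phi_v$, or of the $\Phi_\Gamma$, with coefficients in $[-1/2,1/2]$ belongs to $\mathcal F_s$. Expectations below include the prior.

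First, $P_0$ has density $m(1-\theta_v)/(d+1)$ on $v^-$. Therefore

$$\mathbb E\sum_v\tilde P\phi_v\ge cmV^{-\sigma}-2r.\tag{A.1}$$

Second, $f=\sum_v\theta_v\phi_v$ satisfies $P_0f=0$. Conditioning on the data and using $\tilde P\ge0$ gives

$$t'\,\mathbb E\sum_{v\ \text{unresolved}}\tilde P\phi_v\le Cr.\tag{A.2}$$

Third, take $f=\sum_\Gamma\pm\Phi_\Gamma/2$ with independent random signs. The Khintchine and Cauchy–Schwarz inequalities give

$$\mathbb E\sum_\Gamma|\tilde P\Phi_\Gamma-P_0\Phi_\Gamma|\le CM^{1/2}r.$$

We have $P_0\Phi_\Gamma\le CmM^{-1-\sigma}$ and $\sum_{v\subset\Gamma}\phi_v\le C(M/V)^\sigma\Phi_\Gamma$. The expected number of blocks containing a resolved pair is $o(M)$. Summing over these blocks,

$$\mathbb E\sum_{v\ \text{resolved}}\tilde P\phi_v\le CV^{-\sigma}M^{1/2+\sigma}r+o(mV^{-\sigma}).\tag{A.3}$$

Together, (A.1)–(A.3) yield

$$r\ge cm\min\{t'V^{-\sigma},M^{-1/2-\sigma}\}\ge cn^{-4\epsilon}\Psi_n(m).$$

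*Densities bounded below.* Let $m=1$, so that $V\asymp n^{1+3\epsilon}$. For some fixed $k\ge1$, no pair contains more than $k$ observations outside an event of probability $O(n^{-9})$. Now take the $\theta_v$ uniform on $k+1$ distinct points of $[0,1/2]$. All conditional densities then lie between $1/(2d+2)$ and $2$.

By Lagrange interpolation, there is a bounded function $\lambda$ with $\mathbb E[\lambda(\theta_v)\pi(\theta_v)]=\pi(1)$ for every polynomial $\pi$ of degree at most $k$. For $f=\sum_v\lambda(\theta_v)\phi_v$ this gives $\mathbb EP_0f=0$. Outside the exceptional event it also gives

$$\mathbb E[\lambda(\theta_v)\mid\text{data}]=\frac{\ell_v(1)}{\int\ell_v(\theta)\,\text{prior}(d\theta)}\ge2^{-k}\ell_v(1).$$

Thus (A.2) holds up to a term $O(n^{-9})$. The bound for $\ell'$ did not involve $\theta$, and now $\ell''\ge2^{-k}>n^{-\epsilon}$ outside the exceptional event. So (A.1) and (A.3) are unchanged, and the conclusion follows. $\square$

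**Proof of Lemma 2.** Fix $\delta\in(0,1)$ and put

$$\Lambda=n^\delta,\qquad J=\lceil1/\delta\rceil,\qquad \eta=\Lambda^{-\beta-d},\qquad K=\Lambda^3\eta^{-2}.$$

Constants $C$ may depend on $\delta$. We write $a\preceq a'$ if $a\le C\Lambda^{C_*}a'$, where $C_*$ depends only on $\beta$ and $d$. *Negligible* means smaller than every power of $n$. All statistics below have polynomially bounded moments, so events of negligible probability contribute negligibly to the risk.

*Step 1: reductions.* Replace each $Y_i$ by a uniform point of the dyadic cube of side $2^{-n}$ containing it. This preserves (C2), changes $f\in\mathcal F_s$ negligibly, and makes all conditional laws absolutely continuous.

Put $Q_x=g(x)P_x/L$. Then $\|Q_x\|\le1$ and $\|Q_0\|\ge L^{-2}$. Also $Q_x$ has an expansion as in (C2), with bounded coefficients and remainder at most $C|x|^\beta$.

It suffices to build a nonnegative measure $\tilde Q$ that estimates $Q_0f$ well for all $f\in\mathcal F_s$ with $|f|\le1$. Indeed, $\tilde P=\tilde Q/\|\tilde Q\|$, defined arbitrarily if $\tilde Q=0$, satisfies

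$$\|Q_0\|\,|\tilde Pf-P_0f|\le|\tilde Qf-Q_0f|+|\tilde Q1-Q_01|.$$

Use the first Poisson$(n/2)$ observations, which are available except with negligible probability. Split them into a bounded number of independent Poisson processes of intensity $n'\,dx\,Q_x(dy)$, with $n'\asymp n$. Every estimate below uses a fresh process.

*Step 2: kernels.* For a bounded function $W$ on $\mathbb D$, put

$$Q[W,h]=\int_{\mathbb D}W(u)Q_{hu}\,du,\qquad \hat Q[W,h]=\frac1{n'h^d}\sum_{X_i\in h\mathbb D}W(X_i/h)\,\delta_{Y_i}.$$

The second measure is unbiased for the first. Write $\bar Q_h=Q[1,h]$, so that $\bar Q_0=Q_0$.

For $t\in[0,1]$, let $W_t$ be the polynomial of degree less than $\beta$ such that $\int_{\mathbb D}W_t\,p=\int_{\mathbb D}p(tu)\,du$ for every polynomial $p$ of degree less than $\beta$. Then $W_1=1$ and $|W_t|\le C$. Also $|W_t-W_0|\le Ct^\gamma$, because first moments vanish in the interior case. For $0\le b\le h\le1$, Taylor expansion gives

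$$\begin{gathered}\|\bar Q_h-Q_0\|\le Ch^\gamma,\qquad \|Q[W_{b/h},h]-\bar Q_b\|\le Ch^\beta,\\ \|Q[W_0-W_{b/h},h]-(Q_0-\bar Q_b)\|\le C(b/h)^\gamma h^\beta.\end{gathered}\tag{A.4}$$

*Step 3: rounds and scales.* The estimator is built in rounds. A round starts from a set $S$ with $Q_0(S)\le m$, where $Kr_n\le m\le1$. It produces a set $A\subset S$ and a nonnegative measure $\tilde Q$. We shall prove that $Q_0(S\setminus A)\le m\Lambda^{-1/2}$ except with negligible probability, and that

$$\{\mathbb E(\tilde Qf-Q_0(f1_A))^2\}^{1/2}\preceq r_n+\Psi_n(m).\tag{A.5}$$

Within a round all measures are restricted to $S$, so $\|\bar Q_h\|\le m+Ch^\gamma$.

Let $\beta'=\beta$ if $d\ge\gamma$, and $\beta'=\gamma$ otherwise. Then $\nu=2+(d-\gamma)/\beta'$. Put

$$h_0=(m/\Lambda)^{1/\beta'},\qquad h_J=\min\{h_0,n^{-1/(2\beta+d)}\},\qquad V(h)=\frac{nh^dm^2}{m+h^\gamma}.$$

Let $h_0\ge\dots\ge h_J$ be a geometric progression. Its successive ratios are at most $\Lambda$. The function $V$ is nondecreasing on $(0,h_0]$, and

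$$h_0^\beta\le m/\Lambda,\qquad h_J^\beta\le r_n,\qquad U_m\preceq V(h_0),\qquad m^2/V(h_J)\le2\Lambda^{1/2}r_n^2.\tag{A.6}$$

The third bound uses $m\le\Lambda h_0^\gamma$. The fourth is immediate if $h_J=n^{-1/(2\beta+d)}$. Otherwise $d=1$, $\gamma=2$ and $h_J=(m/\Lambda)^{1/2}$, and its left side is at most $2\Lambda^{1/2}/n$. In particular $V(h_J)\ge K$.

We use two schemes. In the first, $b=0$ and the levels are $j=0,\dots,J$. In the second,

$$0<b\le\Lambda^{-3}\min(h_J,m^{1/\gamma}),\qquad V(b)\ge K,\tag{A.7}$$

and there is an extra level $J+1$ with $h_{J+1}=b$. In both, put

$$V_j=V(h_j)/K,\quad \varpi_j=\frac m{\Lambda V_j},\quad \mu=\bar Q_b,\quad T_j=Q[W_0,h_j],\quad B_j=Q[W_{b/h_j},h_j].$$

Hats denote the corresponding estimates. By (A.4), all $T_j$ and $B_j$ are within $Cm/\Lambda$ of $Q_0$.

*Step 4: cells.* Order $[0,1]^q$ by interleaving the binary digits of the coordinates, so that dyadic cubes are intervals. For level $j$, cut $S$ at the ends of the largest dyadic cubes of volume at most $1/V_j$. For each $i\le j$, also cut it at every $k_{ij}$-th response in $S$ among the points with $X\in h_i\mathbb D$, where

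$$k_{ij}=\lceil nh_i^d(m+h_i^\gamma)/V_j\rceil\ge K.$$

Add the cuts of all levels above $j$. This gives nested partitions $\Pi_j^*$, which become coarser as $j$ increases.

On the scale of the measure $n'h_i^d\bar Q_{h_i}$, the responses form a unit Poisson process. Hence, except with negligible probability, $\Pi_j^*$ has at most $CV_j$ cells, and each cell $c$ satisfies

$$\operatorname{osc}_cf\le CV_j^{-\sigma},\qquad \bar Q_{h_i}(c)\le C(m+h_i^\gamma)/V_j\quad(i\le j).\tag{A.8}$$

Let $|W|\le C$ and $i\le j$. Let $\phi$ be a function determined by earlier steps, with $|\phi|\le1$, that vanishes outside one cell of $\Pi_j^*$. Then $\hat Q[W,h_i]\phi$ has variance at most $C(m/V_j)^2/K$ and summands at most $Cm/(KV_j)$. Bernstein's inequality gives

$$\mathbb P\big\{|\hat Q[W,h_i]\phi-Q[W,h_i]\phi|>\eta\varpi_j\big\}\le2e^{-\Lambda/C}.\tag{A.9}$$

Now prune the cells in increasing order of $j$. The candidates at level $j$ are the cells of $\Pi_j^*$ intersected with the region kept so far. For a candidate $c$, put $\pi(c)=\hat B_j(c)$. Keep it if $\pi(c)\ge\varpi_j$ and, when $j\ge1$, also $|\hat T_{j-1}(c)-\pi(c)|\le\pi(c)/\log n$.

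Let $A$ be the region kept at the last level, and let $\Pi_j$ consist of the kept level-$j$ cells contained in $A$. These are nested partitions of $A$. By (A.9), except with negligible probability, each $c\in\Pi_j$ satisfies

$$|B_j(c)-\pi(c)|\le\eta\pi(c),\qquad |T_{j-1}(c)-\pi(c)|\le\frac{2\pi(c)}{\log n}\quad(j\ge1).\tag{A.10}$$

A candidate that fails the first test has $B_j(c)\le2\varpi_j$. One that fails only the second has $B_j(c)\le4\log n\,|T_{j-1}-B_j|(c)$. Summing over candidates and levels gives

$$Q_0(S\setminus A)\le Cm\Lambda^{-1}\log n\le m\Lambda^{-1/2}.$$

From now on we condition on cells and values $\pi(c)$ with these properties. If a formula below fails to define a nonnegative measure, the output of the round is zero.

*Step 5: the first scheme.* Here $B_j=T_j$. Pick $y_c\in c$ for $c\in\Pi_0$, and put $\lambda=\sum_{c\in\Pi_0}\pi(c)\delta_{y_c}$. With $\hat T_{-1}=0$, define

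$$\tilde Q=\sum_{j=0}^J\sum_{c\in\Pi_j}\{\hat T_j(c)-\hat T_{j-1}(c)\}\,\lambda(\cdot\mid c).$$

Induction with (A.10) gives $\lambda(c)=(1+o(1))\pi(c)$ at every level. By (A.9), except with negligible probability, $\tilde Q$ has density $1+o(1)$ with respect to $\lambda$ and so is nonnegative.

Let $f_j$ equal $\lambda(f\mid c)$ on $c\in\Pi_j$ and zero off $A$, and put $f_{J+1}=0$. Then

$$\tilde Qf-Q_0(f1_A)=\sum_{j=0}^J(\hat T_j-Q_0)(f_j-f_{j+1})-Q_0(f1_A-f_0).$$

The $j$-th summand has standard deviation at most $CmV(h_j)^{-1/2}\preceq r_n$. Its bias is at most $Ch_j^\beta V_{j+1}^{-\sigma}\preceq h_j^\beta V(h_j)^{-\sigma}$ for $j<J$, and at most $Cr_n$ for $j=J$. The last term is at most $CmV_0^{-\sigma}$.

The logarithm of $h^\beta V(h)^{-\sigma}$ is convex in $\log h$, so this function is largest at $h_0$ or $h_J$. By (A.6), the root mean squared error is

$$\preceq r_n+mU_m^{-\sigma}.\tag{A.11}$$

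*Step 6: the second scheme.* We seek a small function $u$ such that $u\mu$ imitates $G=Q_0-\mu$. Put $G_j=Q[W_0-W_{b/h_j},h_j]$ and

$$w(h)=b^\gamma(h^{-\gamma}+m^{-1}),\qquad \tau_j=10^j\Lambda^2w(h_j)\quad(0\le j\le J).$$

By (A.7), $\tau_J=o(1)$. Start from $u_{-1}=0$ and put $u_j=u_{j-1}+v_j$. On $c\in\Pi_j$, the function $v_j$ is the constant

$$\frac{\hat G_j(c)-\hat B_j(u_{j-1}1_c)}{\pi(c)},\quad\text{clipped to }[-\tau_j,\tau_j].\tag{A.12}$$

Thus $|u_{j-1}|\le\tau_j/9$ and $u_J=o(1)$.

Let bars on $u_j$ and $v_j$ denote expectations. Define on $A$ the residual measures and their cell norms

$$\rho_j=G-\bar u_j\mu,\qquad a_j=\sum_{c\in\Pi_j}|\rho_j(c)|\quad(j\ge0),\qquad a_{-1}=\|G\|\le Cb^\gamma.$$

Put $E_j=B_j-\mu$ and $\zeta_j(c)=|G_j-G|(c)+\tau_j|E_j|(c)$. By (A.4), $\sum_c\zeta_j(c)\le C\tau_jh_j^\beta$. By (A.8),

$$|G_j(c)|\le C(b/h_j)^\gamma\bar Q_{h_j}(c)\le C\Lambda w(h_j)\varpi_j=o(\tau_j\pi(c)).$$

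We claim that, up to negligible terms,

$$|\rho_j(c)|\le\eta|\rho_{j-1}(c)|+5\zeta_j(c),\qquad c\in\Pi_j.\tag{A.13}$$

Suppose first that $|E_j|(c)>\pi(c)$. Then $\mu(c)\le3|E_j|(c)$, and so

$$|\rho_j(c)|\le|G_j(c)|+|G_j-G|(c)+\tfrac{10}9\tau_j\mu(c)\le5\zeta_j(c).$$

Suppose next that $|E_j|(c)\le\pi(c)$. Then $|B_j|(c)\le(3+\eta)\pi(c)$. Apply (A.9) to $\hat G_j$ and to $\hat B_j$ after rescaling by $(b/h_j)^\gamma$ and $\tau_j/9$, respectively. Except with negligible probability, the ratio in (A.12) is at most $(1/3+o(1))\tau_j$ in absolute value, and no clipping occurs. The process used at level $j$ is independent of $u_{j-1}$. Hence, up to a negligible term,

$$\bar v_j(c)\pi(c)=G_j(c)-B_j(\bar u_{j-1}1_c)=\rho_{j-1}(c)+e,\qquad |e|\le\zeta_j(c).$$

It follows that $\rho_j(c)=-e+\bar v_j(c)\{\pi(c)-\mu(c)\}$. Since $|\pi(c)-\mu(c)|\le\eta\pi(c)+|E_j|(c)$, this proves (A.13).

Sum (A.13) over the cells and iterate, using $\eta h_{j-1}^\beta\le h_j^\beta$. This gives

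$$a_j\le C\tau_jh_j^\beta+C\eta^{j+1}b^\gamma,\qquad 0\le j\le J.\tag{A.14}$$

We now define the output. Put $\hat\mu=\hat Q[1,b]$. For $c\in\Pi_{J+1}$, let $Z_c$ be the response of a uniformly chosen point of a fresh process in $b\mathbb D\times c$. The expected number of such points is at least $K/(C\Lambda)$. Up to a negligible event, we may therefore treat the $Z_c$ as independent with laws $\mu(\cdot\mid c)$. Put

$$\tilde Q=(\tfrac12+u_J)1_A\,\hat\mu+\sum_{c\in\Pi_{J+1}}\Big\{\hat T_J(c)-\hat\mu\big((\tfrac12+u_J)1_c\big)\Big\}\delta_{Z_c}.$$

By (A.9) and (A.10), both $\hat\mu(c)$ and $\hat T_J(c)$ equal $(1+o(1))\pi(c)$ except with negligible probability. On that event $\tilde Q\ge0$ and $\tilde Q(c)=\hat T_J(c)\le Cm/V_{J+1}$.

Let $f_{-1}=f1_A$. For $j\ge0$, let $f_j$ equal $\mu(f\mid c)$ on $c\in\Pi_j$ and zero off $A$. If $\mu(c)=0$, use any value of $f$ on $c$. Then

$$\tilde Qf-Q_0(f1_A)=(\hat T_J-Q_0)f_{J+1}+(\tilde Q-Q_0)(f_{-1}-f_{J+1}).$$

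The first term has root mean square $\preceq r_n$ by (A.6).

The restrictions of $\tilde Q$ to the cells of $\Pi_{J+1}$ are independent, because each uses only points with responses in its own cell. By (A.8), the second term therefore has standard deviation at most

$$CmV_{J+1}^{-1/2-\sigma}\preceq m(nb^dm)^{-1/2-\sigma}.$$

The function $f_{-1}-f_{J+1}$ has $\mu$-integral zero on each cell of $\Pi_{J+1}$. So the mean of the second term is $-\rho_J(f_{-1}-f_{J+1})$. For $i\ge j$, the function $\bar v_i$ is constant on the cells of $\Pi_j$, whence $\mu(\bar v_i(f_{j-1}-f_j))=0$. Consequently

$$|\rho_J(f_{-1}-f_{J+1})|=\Big|\sum_{j=0}^{J+1}\rho_{j-1}(f_{j-1}-f_j)\Big|\le C\sum_{j=0}^{J+1}a_{j-1}V_j^{-\sigma}.$$

Insert (A.14). For $j\le J$ we have $\eta^jV_j^{-\sigma}\le V_0^{-\sigma}$, because $V_{j-1}\le\Lambda^dV_j$. The term $j=J+1$ is at most $Cr_n$, because $\eta^J\le1/n$. The sum is therefore

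$$\preceq r_n+b^\gamma U_m^{-\sigma}+\max_{0\le j\le J}w(h_j)h_j^\beta V(h_j)^{-\sigma}.$$

The function in the maximum is again log-convex in $\log h$. It is at most $r_n$ at $h_J$ and at most $2b^\gamma V(h_0)^{-\sigma}$ at $h_0$. Thus the root mean squared error of the second scheme is

$$\preceq r_n+b^\gamma U_m^{-\sigma}+m(nb^dm)^{-1/2-\sigma}.\tag{A.15}$$

*Step 7: conclusion.* If $t_m\ge1$, use the first scheme. Then (A.11) is (A.5).

If $t_m<1$, take $b=\Lambda^{-3}\min\{h_J,(mt_m)^{1/\gamma}\}$. We have

$$m(nh_J^dm)^{-1/2-\sigma}\le mV(h_J)^{-1/2}\preceq r_n,$$

so the definition of $t_m$ shows that the bound (A.15) is $\preceq r_n+\Psi_n(m)$. If $V(b)\ge K$, use the second scheme. Otherwise $nb^dm\le2K$, and the choice $A=S$, $\tilde Q=0$ already satisfies (A.15). This proves (A.5).

Start with $S=[0,1]^q$ and $m=1$. After each round, replace $S$ by $S\setminus A$ and $m$ by $m\Lambda^{-1/2}$. Stop when $m<Kr_n$, which takes at most $1+2/\delta$ rounds, and add the outputs. The omitted mass is at most $Kr_n$. Hence $R_n\preceq r_n+\sup_{r_n\le m\le1}\Psi_n(m)$, and $\delta$ was arbitrary. $\square$

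**Proof of Theorem 1.** The function $\log\Psi_n$ is piecewise linear in $\log m$, with its only break at $m_*$. Also $\nu\kappa_0\le1$, so $\Psi_n(r_n)\le r_n$. Lemma 2 and (3) now give the upper bound.

Lemma 1 gives the lower bounds $n^{-\kappa_1-o(1)}$ and $n^{-\kappa_2-o(1)}$. For the remaining one, let $X$ be uniform and let $Y$ take the values $0$ and $(1,\dots,1)$. Give the latter conditional probability either $1/2$ or $1/2+(r_n-|x|^\beta)_+/4$. The Kullback–Leibler divergence between the two samples is at most $Cnr_n^{2+d/\beta}=C$. The two-point bound (Tsybakov 2009, Theorem 2.2), applied with $f(y)=|y|^s$, gives a mean absolute error of at least $cr_n$. $\square$

**Proof of Theorem 2.** Put $\bar r=(nh^d)^{-1/2}\ge cr_n$. By (C2) and (C3), $\hat P_n\phi$ has root mean squared error at most $C\bar r\sup|\phi|$. Part (ii) follows from this and the last assertion of Lemma 1.

For (i), choose $0<s'<s$ at which $\min(\kappa_1,\kappa_2)>\kappa_0$ still holds. Put $k=\lceil n^\epsilon\rceil$, with $\epsilon>0$ so small that $k^{2q+3}\bar r\to0$. Theorem 1 provides a bona fide $\tilde P$ whose root mean squared error over $\mathcal F_{s'}$ is at most $Ck^{(s-s')/2}\bar r$.

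Let $\chi_z$ be the multilinear hat functions on the grid of mesh $1/k$. They sum to one, and $P_0\chi_z\ge ck^{-q}$ on $\mathcal P(c_0)$. Put $\tilde P_z=\chi_z\tilde P/\tilde P\chi_z$, or $\tilde P_z=\delta_z$ if the denominator vanishes. Define

$$\hat P_n^\#=\sum_z(\hat P_n\chi_z)\,\tilde P_z$$

when all the coefficients are nonnegative, and $\hat P_n^\#=\tilde P$ otherwise. This estimator is bona fide. By (C3) and Hoeffding's inequality, the second case has negligible probability.

For $f\in\mathcal F_s$, put

$$a_z=\frac{P_0(f\chi_z)}{P_0\chi_z},\qquad \phi_z=(f-a_z)\chi_z,\qquad \phi=\sum_z\phi_z.$$

The functions $\phi_z$ and $\phi$ have $P_0$-integral zero, supremum at most $Ck^{-s}$, and $s'$-Hölder constant at most $Ck^{s'-s}$. In the first case,

$$\hat P_n^\#f-\hat P_nf=\tilde P\phi-\hat P_n\phi+\sum_z(\hat P_n\chi_z-\tilde P\chi_z)\,\tilde P_z(f-a_z).$$

The first two terms have root mean squares at most $Ck^{(s'-s)/2}\bar r$ and $Ck^{-s}\bar r$. For the sum, $|f-a_z|\le1$ gives

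$$P_0\chi_z\,|\tilde P_z(f-a_z)|\le|\tilde P\phi_z|+|\tilde P\chi_z-P_0\chi_z|.$$

Each $\chi_z$ has $s'$-Hölder constant at most $Ck$. By the Cauchy–Schwarz inequality, the sum has mean absolute value at most $Ck^{2q+3}\bar r^{\,2}=o(\bar r)$. This proves (2). $\square$
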